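\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\bl}{{\bm\lambda}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Bin}{Bin}

\title{Perfect Sampling in the Canonical and Microcanonical Ensembles\\ from Strong Spatial Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that outputs an exactly uniform packing of $N$ hard spheres with centers in a cube of $\R^d$ in expected time $O(N)$. It applies whenever $N$ is at most the expected number of spheres at an activity up to which strong spatial mixing holds. By known mixing bounds, this covers packing fractions up to $0.22$ in the plane and of order $d2^{-d}$ in high dimension. The result extends to all translation-invariant, finite-range, repulsive pair potentials. We also sample exactly, in linear expected time, from the microcanonical ensemble of such a potential, and from the configurations with prescribed numbers of pairs in given distance ranges. For these two results the cube must be large, and the prescribed values per unit volume must be close to their means at some parameter in a fixed compact subset of the strong spatial mixing region. Running times are in the real-number model, with constants depending on the dimension and the model.
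\end{abstract}

\section{Introduction}

A classical gas has three standard descriptions. In the \emph{grand canonical} ensemble the number of particles is random and is governed by an activity. In the \emph{canonical} ensemble the number of particles is fixed. In the \emph{microcanonical} ensemble the total energy is fixed as well. Computer simulation began with the last two. The algorithm of Metropolis et al.~\cite{MRRTT} was designed to sample a packing of a given number of disks, and the molecular dynamics of Alder and Wainwright~\cite{AW} conserves both particle number and energy.

The strongest rigorous sampling results, however, concern the first ensemble. A \emph{perfect sampler} is an algorithm with a random running time whose output has exactly the target law. Anand, G\"obel, Pappik and Perkins~\cite{AGPP} showed that strong spatial mixing yields a perfect sampler for grand canonical hard spheres with linear expected running time. Their algorithm repairs a configuration locally, and it depends on the spatial Markov property. A conservation law destroys that property.

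The equivalence of ensembles does not close the gap. It compares local statistics in the infinite-volume limit, while the laws of the whole configuration are nearly singular. One can draw grand canonical samples until the constraints happen to hold. Even after the right parameters have been found, this loses a factor of order $\sqrt N$ for each integer constraint.

We show that, for finite-range repulsive gases with strong spatial mixing, these constraints cost only a constant factor.

\subsection{Hard spheres and the canonical ensemble}

In this paper a \emph{potential} is an even measurable function $\phi:\R^d\to[0,\infty]$ with $\phi(x)=0$ for $|x|\ge r$. Thus every potential is translation invariant, repulsive and of finite range. The energy of a finite set $\eta\subset\R^d$ is $H_\phi(\eta)=\sum_{\{x,y\}\subseteq\eta}\phi(x-y)$. Hard spheres of diameter $r$ correspond to $\phi(x)=\infty$ for $|x|<r$.

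Let $d\eta$ be the measure on finite point sets that equals $\frac1{k!}dx_1\cdots dx_k$ on sets of size $k$. An \emph{activity function} is a bounded measurable function $\bl\ge0$ with bounded support. It defines the Gibbs point process
\[
\mu_\bl(d\eta)=\frac1{Z(\bl)}\prod_{x\in\eta}\bl(x)\,e^{-H_\phi(\eta)}\,d\eta .
\]
We work on the cube $\Lambda=[0,L)^d$ and write $n=|\Lambda|=L^d$. The grand canonical ensemble $\mu_{\lambda,\Lambda}$ is the case $\bl=\lambda\one_\Lambda$. The canonical ensemble is
\[
\nu_{N,\Lambda}=\mu_{\lambda,\Lambda}\big(\,\cdot\,\big|\,|\eta|=N\big),
\]
which does not depend on $\lambda$. For hard spheres it is the uniform distribution on packings of $N$ spheres with centers in $\Lambda$.

Write $|\mu-\mu'|_\Delta$ for the total variation distance between the laws of $\eta\cap\Delta$ under $\mu$ and $\mu'$.

\begin{definition}[\cite{MP,AGPP}]
The potential $\phi$ has \emph{$(a,b)$-strong spatial mixing up to $\lambda$} if
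\[
|\mu_\bl-\mu_{\bl'}|_\Delta\le a|\Delta|\,e^{-b\,\dist(\Delta,\supp(\bl-\bl'))}
\]
for all activity functions $\bl,\bl'\le\lambda$ and all bounded measurable $\Delta$. It has \emph{strong spatial mixing up to $\lambda$} if this holds for some $a,b>0$.
\end{definition}

\begin{theorem}\label{thm:can}
Let $\phi$ be a potential, for instance the hard-sphere potential, with $(a,b)$-strong spatial mixing up to $\lambda$. There is an algorithm that, given a cube $\Lambda$ and an integer
\[
1\le N\le\E_{\mu_{\lambda,\Lambda}}|X|,
\]
outputs a perfect sample from $\nu_{N,\Lambda}$ in expected time $O(N)$. The algorithm uses $a,b,\lambda$, and the implied constant depends only on $d,r,a,b,\lambda$.
\end{theorem}

The order of the running time is optimal, since the output has $N$ points. The mixing bounds of G\"obel, Jenssen, Michelen, Pappik, Perkins and Schiller~\cite{GJMPPS} give an unconditional statement. The \emph{packing fraction} is $N/n$ times the volume of one sphere.

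\begin{corollary}\label{cor:hs}
A uniformly random packing of $N$ hard spheres with centers in a cube can be sampled perfectly in expected time $O_d(N)$ if the packing fraction is at most
\begin{itemize}
\item $0.22$, for $d=2$;
\item $0.115$, for $d=3$;
\item $c\,d\,2^{-d}$, for any fixed $c<\log(2/\sqrt3)$ and all sufficiently large $d$.
\end{itemize}
\end{corollary}

The passage between the ensembles does not itself need spatial mixing. Bounded compressibility is enough, at the price of a logarithmic factor.

\begin{theorem}\label{thm:red}
Fix a potential, activities $0<\lambda_-<\lambda_+$ and $\Gamma>0$, and let $L$ be sufficiently large. Suppose that $\Var_{\mu_{\lambda,\Lambda}}|X|\le\Gamma n$ for all $\lambda\in[\lambda_-,\lambda_+]$. Let the integer $N$ lie between the expected numbers of points at $\lambda_-$ and at $\lambda_+$. Then a perfect sample from $\nu_{N,\Lambda}$ can be produced using, in expectation, $O(\log n)$ perfect samples from measures $\mu_{\lambda,\Lambda}$ with $\lambda\in[\lambda_-,\lambda_+]$ and $O(n\log n)$ further time.
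\end{theorem}

\subsection{Fixed energy and fixed pair statistics}\label{sec:family}

To fix further quantities we need a family of potentials. Let $\phi_0,\psi_1,\dots,\psi_m$ be potentials, with each $\psi_j$ finite-valued. For $\lambda,\beta_1,\dots,\beta_m>0$ set
\[
\theta=(\log\lambda,-\beta_1,\dots,-\beta_m),\qquad
\phi_\theta=\phi_0+\sum_{j}\beta_j\psi_j,\qquad
T(\eta)=\big(|\eta|,H_{\psi_1}(\eta),\dots,H_{\psi_m}(\eta)\big).
\]
The grand canonical ensemble of $\phi_\theta$ on $\Lambda$ at activity $\lambda$ is then
\[
\mu_{\theta,\Lambda}(d\eta)=Z_\Lambda(\theta)^{-1}e^{\theta\cdot T(\eta)-H_{\phi_0}(\eta)}\,d\eta .
\]
We write $\E_\theta$ for its expectation. The \emph{mixing region} $\mathcal S$ is the set of $\theta$ for which $\phi_\theta$ has strong spatial mixing up to $\lambda$. By~\cite{MP} it contains every $\theta$ with $\lambda<e/C_{\phi_\theta}$, where $C_\phi=\int(1-e^{-\phi})$. By~\cite[Theorem~1.7]{GJMPPS} it also contains every $\theta$ with $\lambda$ below the spectral threshold $\lambda_{\rm spec}(\phi_\theta)$ defined there.

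The microcanonical ensemble of a potential $\phi$, with $N$ particles and energy $\mathcal E$, is the normalized Liouville measure
\[
\delta\big(\mathcal E-H_\phi(x)-\tfrac12|v|^2\big)\,dx\,dv\qquad\text{on }\Lambda^N\times\R^{dN}.
\]
Equivalently, the positions $x$ have density proportional to $(\mathcal E-H_\phi(x))_+^{dN/2-1}$, and given $x$ the velocity vector is uniform on the sphere $|v|^2=2(\mathcal E-H_\phi(x))$. The associated family is $\phi_\theta=\beta\phi$. That is, $m=1$, $\psi_1$ is the finite part of $\phi$, and $\phi_0$ is its infinite part.

\begin{theorem}\label{thm:micro}
Let $\phi$ be a potential and let $\Theta$ be a compact subset of the mixing region of the family $\beta\phi$. There are constants $\delta,L_0>0$ and an algorithm with the following property. Suppose that $L\ge L_0$ and that for some $\theta\in\Theta$, not given to the algorithm,
\[
\big|N-\E_\theta|X|\big|\le\delta n,\qquad
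\Big|\mathcal E-\E_\theta H_\phi(X)-\frac{dN}{2\beta}\Big|\le\delta n .
\]
Then on input $(L,N,\mathcal E)$ the algorithm outputs a perfect sample from the microcanonical ensemble in expected time $O(N)$.
\end{theorem}

Next fix $0\le r_0<r_1<\dots<r_m=r$. Let $\phi_0$ be the hard-sphere potential of diameter $r_0$, and let $\psi_j(x)=\one\{r_{j-1}\le|x|<r_j\}$. We call this a \emph{step family}. The case $m=1$, $r_0=0$ is the Strauss process~\cite{Strauss}. Given $T=(N,s_1,\dots,s_m)$, the configuration is uniform among the $N$-point sets in $\Lambda$ that have no pair closer than $r_0$ and exactly $s_j$ pairs in the $j$th distance range.

\begin{theorem}\label{thm:pairs}
Let $\Theta$ be a compact subset of the mixing region of a step family. There are constants $\delta,L_0>0$ and an algorithm with the following property. Suppose that $L\ge L_0$, $t\in\Z^{m+1}$, and $|t-\E_\theta T|\le\delta n$ for some $\theta\in\Theta$. Then on input $(L,t)$ the algorithm outputs a perfect sample from $\mu_{\theta,\Lambda}(\,\cdot\mid T=t)$ in expected time $O(n)$.
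\end{theorem}

Since $T$ is a sufficient statistic, this provides exact Monte Carlo goodness-of-fit tests when the parameters are unknown.

\begin{corollary}\label{cor:test}
In the setting of Theorem~\ref{thm:pairs}, let $L\ge L_0$ and let $X\sim\mu_{\theta,\Lambda}$ for an unknown $\theta\in\Theta$. On input $(L,T(X))$ the algorithm halts almost surely. Given $T(X)$, the observation $X$ and the outputs of independent runs are independent and identically distributed. With probability $1-O(1/n)$ over $X$, each run takes expected time $O(n)$.
\end{corollary}

\subsection{Related work and future directions}

\subsubsection*{Related work}

Kannan, Mahoney and Montenegro~\cite{KMM} proved rapid mixing of a Markov chain for canonical hard spheres below packing fraction $2^{-d-1}$. Hayes and Moore~\cite{HM} reached $0.154$ in the plane. Kuchukova, Vempala and Zhang~\cite{KVZ} gave a polynomial-time sampler up to $(1-\varepsilon)2^{-d}$ in high dimension. These samplers are approximate. The perfect samplers of~\cite{Huber,GJ,AGPP} are grand canonical.

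Rejection applied to~\cite{AGPP,GJMPPS} reaches the densities of Corollary~\ref{cor:hs}, but takes time of order $N^{3/2}$. In the setting of Theorem~\ref{thm:pairs} it takes time of order at least $n^{(m+3)/2}$. We know of no earlier linear-time sampler, perfect or approximate, for canonical hard spheres at positive density in dimension $d\ge2$.

The closest technique is due to Jain, Perkins, Sah and Sawhney~\cite{JPSS}. They sample independent sets of a given size approximately, in quasi-linear time, by resampling well-separated parts of a grand canonical sample to correct its size. Accepting one part of an object with probability proportional to the chance of completing it is the probabilistic divide-and-conquer method of Arratia and DeSalvo~\cite{AD}. We use both ideas. Extracting fair coins from a sum is classical in local limit theory~\cite{McD}, and our way of doing so is a form of Nummelin splitting~\cite{Num}.

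Our contribution is to make the correction exact for an interacting system while keeping its success probability constant, and to find the parameters within the same linear time budget. The parameter search is a Robbins--Monro iteration~\cite{RM}.

The sampler of~\cite{AGPP}, which builds on Feng, Guo and Yin~\cite{FGY}, is a subroutine. For general potentials its running time is bounded in~\cite{AGPP} by $n\log^{O(1)}n$. We remove the logarithms in Appendix~\ref{app:gc}.

In statistics, the difficulty of conditioning exactly on a sufficient statistic has led to substitutes based on Markov chains~\cite{BC} and on approximate sufficiency~\cite{BJ}.

\subsubsection*{Future directions}

Our constants are large and we have not tried to make the algorithms practical. We do not treat attractive potentials or periodic boundary conditions. The number of constraints is fixed throughout. An interesting case with many constraints is that of $N$ spheres with $N$ prescribed, distinct radii. It would also be natural to combine our method with perfect marginal samplers for discrete spin systems, such as those of~\cite{CCLZ}.

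\subsection{Outline of the paper}

Section~\ref{sec:idea} explains the idea, and Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:alg} defines the basic step, called a trial, and Section~\ref{sec:correct} proves that it is exact. Section~\ref{sec:success} bounds its success probability, and Section~\ref{sec:cal} finds the parameters. The main theorems are proved in Sections~\ref{sec:can} and~\ref{sec:gen}. The appendices prove two supporting results.

\section{Intuitive idea behind the algorithm}\label{sec:idea}

Consider hard spheres. Draw a grand canonical sample, place order $n$ well-separated blocks of constant size in $\Lambda$, and erase their contents. Refill each block by rejection, proposing Poisson configurations until one is a valid packing. The result is again a grand canonical sample.

Some proposals are accepted whatever surrounds the block. The empty configuration is one, and a single point near the center is another. Thin these two events so that they have equal probability, and call a block \emph{free} if its first proposal falls in one of them. If $M$ blocks are free, the total number of points is $R+\Bin(M,1/2)$, where $R$ counts the points elsewhere.

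Let $h_M(y)=2^{-M}\binom My$, with $h_M(y)=0$ outside $\{0,\dots,M\}$, and let $h_M^*=\max_yh_M(y)$. To obtain $N$ points, we should accept with probability proportional to $h_M(N-R)$ and then occupy a uniformly random set of $N-R$ free blocks. At a good activity, $h_M(N-R)$ is typically comparable to $h^*_M$, which is of order $n^{-1/2}$. So we would like to multiply the acceptance probability by a number of order $\sqrt n$.

This is not allowed when $M$ is small, because the product can exceed $1$. An approximate sampler may ignore that rare event, but a perfect sampler may not. It matters here that freeness is a property of the \emph{proposals} and not of the configuration. Although the particles interact, $M$ has a known binomial law and is independent of everything outside the blocks. We can therefore draw $M$ first, from its law reweighted by $h_M^*$, and accept with probability $h_M(N-R)/h_M^*$. The two factors $h_M^*$ cancel for every value of $M$.

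A successful trial is exact at every activity. To succeed with constant probability, it needs an activity within $O(n^{-1/2})$ of the one whose mean is $N$. Bisection with full samples would cost a logarithmic factor. We instead run a stochastic approximation on small windows of total volume $O(n)$. Errors in this search affect only the running time.

\section{Preliminaries}\label{sec:prelim}

We rescale so that $r=1$. A \emph{cell} is a cube $i+[0,1)^d$ with $i\in\Z^d$.

We use the real-number model. Arithmetic, comparison, rounding, $\exp$, $\log$, evaluating a potential and drawing a uniform number from $[0,1]$ each take unit time. Gaussian variables, and Poisson variables of bounded mean, then take constant expected time. An algorithm may contain finitely many constants that depend on the objects fixed in the corresponding theorem.

\subsection{Gibbs point processes}

Let $X\sim\mu_\bl$ with $\bl\le\lambda$. For a finite set $\xi$ put $\bl_\xi(y)=\bl(y)e^{-\sum_{x\in\xi}\phi(x-y)}$. Factorizing the density gives the \emph{Markov property}: conditionally on $X\cap\Delta=\xi$, the set $X\setminus\Delta$ has the Gibbs law with activity function $\bl_\xi\one_{\Delta^c}$. Conditioning instead on $X\setminus\Delta$ shows that
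\begin{equation}\label{eq:void}
\Pp(X\cap\Delta=\emptyset)\ge e^{-\lambda|\Delta|}.
\end{equation}
For measurable $g\ge0$, the definition of $\mu_\bl$ also gives
\begin{align}
\E\sum_{\substack{x_1,\dots,x_k\in X\\ \text{distinct}}}g(x)
&=\int g(x)\prod_i\bl(x_i)\,e^{-H_\phi(x)}\,\E\Big[e^{-\sum_i\sum_{y\in X}\phi(x_i-y)}\Big]dx\notag\\
&\le\lambda^k\int g(x)e^{-H_\phi(x)}dx.\label{eq:corr}
\end{align}
Take $k=1$, $g=1$ and $\bl=\lambda\one_\Lambda$, and use $\prod(1-u_i)\ge1-\sum u_i$ in the identity. This gives $\E|X|\ge\lambda(n-C_\phi\E|X|)$. Hence
\begin{equation}\label{eq:density}
\frac{\lambda n}{1+\lambda C_\phi}\le\E_{\mu_{\lambda,\Lambda}}|X|\le\lambda n .
\end{equation}

The function $Z_\Lambda(\theta)$ is a Laplace transform that is finite on the open set $\mathcal P=\R\times(-\infty,0)^m$. So $\log Z_\Lambda$ is smooth on $\mathcal P$, with gradient $\E_\theta T$ and Hessian $\Cov_\theta(T)$.

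\subsection{Two consequences of strong spatial mixing}

The first result sharpens the analysis of the sampler of~\cite{AGPP}. It is proved in Appendix~\ref{app:gc}.

\begin{proposition}\label{prop:gc}
Suppose that $\phi$ has $(a,b)$-strong spatial mixing up to $\lambda$, where $\lambda\le\lambda_+$, and let $L\ge1$. Then $\mu_{\lambda,\Lambda}$ can be sampled perfectly in expected time at most $C(d,a,b,\lambda_+)\,n$.
\end{proposition}

The second is a finite-size argument in the manner of Dobrushin and Shlosman~\cite{DS}. It is proved in Appendix~\ref{app:open}.

\begin{lemma}\label{lem:open}
The mixing region $\mathcal S$ is open. On each compact subset of $\mathcal S$, strong spatial mixing holds with a common pair $(a,b)$.
\end{lemma}

\section{The algorithm}\label{sec:alg}

Fix a family as in Section~\ref{sec:family}, allowing $m=0$. Write $T=(T',T'')$, where $T'$ consists of the first $q\ge1$ coordinates and is integer-valued. The vector $T''$ may be empty. Given $t\in\Z^q$ and a function $f$ with values in $[0,1]$ that can be evaluated in constant time, we aim to sample from the law proportional to
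\begin{equation}\label{eq:target}
\one\{T'(\eta)=t\}\,f(T''(\eta))\,\mu_{\theta,\Lambda}(d\eta).
\end{equation}

\subsection{Switches}

\begin{definition}
A \emph{switch} consists of a side length $w$, a vector $o\in\R^{m+1}$ and, for each $z\in\{0,1\}^q$, a finite and possibly empty list of disjoint cubes in $[1,w-1]^d$. Let $A_z$ be the set of configurations with exactly one point in each cube of the list for $z$ and no other point. We require
\[
T(\xi)=o+(z,0)\quad\text{and}\quad H_{\phi_0}(\xi)=0\qquad\text{for all }\xi\in A_z .
\]
\end{definition}

The sets $A_z$ are disjoint, because $T$ takes different values on them. We write $o=(o',o'')$ as for $T$. We use two switches.

\emph{The particle switch} has $q=1$, $w=3$ and $o=0$. The list for $z=0$ is empty, and the list for $z=1$ consists of $[1,2]^d$. This is a switch for every family.

\emph{The pair switch} is for a step family. It has $q=m+1$, $w=6m+6$ and $o=(2m,0,\dots,0)$. For $z=(z_0,\dots,z_m)$, mark the points whose last $d-1$ coordinates equal $w/2$ and whose first coordinate is
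\begin{itemize}
\item $2$, provided $z_0=1$;
\item $6j+2$, for each $1\le j\le m$;
\item $6j+2+(r_{j-1}+r_j)/2$ if $z_j=1$, and $6j+4$ if $z_j=0$, for each $1\le j\le m$.
\end{itemize}
Center at each marked point a cube of diameter less than $\min_j(r_j-r_{j-1})/2$. If $z_j=1$, the $j$th pair of points is at a distance in $(r_{j-1},r_j)$. All other distances exceed $1$. So this is a switch.

\medskip
\noindent\textbf{Constants.} In Sections~\ref{sec:alg}--\ref{sec:cal}, $\theta$ ranges over a compact set $\Theta'\subset\mathcal P$. The positive constants $c,C,L_0$ may depend on $d$, $m$, $\Theta'$, the switch, and the numerical parameters in the hypotheses, such as $a$ and $b$. They do not otherwise depend on the potentials.

\subsection{A trial}

Assume $L\ge w+1$. Place $K=\lfloor L/(w+1)\rfloor^d$ translates of $[0,w)^d$ in $\Lambda$ at mutual distance at least $1$, and call them \emph{blocks}. Note that $cn\le K\le n$. Each block carries a translated copy of the switch.

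Given a configuration $\tau$ outside the blocks, the \emph{block sampler} on a block $B$ draws independent proposals $(\xi,U)$. Here $\xi$ is a Poisson process of intensity $\lambda$ on $B$, and $U$ is an independent uniform number in $[0,1]$. It returns the first $\xi$ with
\[
U\le\exp\Big(-H_{\phi_\theta}(\xi)-\sum_{x\in\xi,\,y\in\tau}\phi_\theta(x-y)\Big).
\]
Its output has the conditional Gibbs law on $B$ given $\tau$.

A proposal has $\xi\in A_z$ with the explicit probability $\pi_z=e^{-\lambda w^d}\prod_Q(\lambda|Q|)$, where $Q$ runs over the list for $z$. A configuration in $A_z$ does not interact with $\tau$, and $H_{\phi_\theta}$ takes a constant finite value $H_z$ on $A_z$. Set
\[
\kappa=\min\Big\{2^{-q-1},\ \min_z\pi_ze^{-H_z}\Big\},\qquad
G_z=\{\xi\in A_z,\ U\le\kappa/\pi_z\},\qquad G=\bigcup_zG_z .
\]
The events $G_z$ are disjoint, do not involve $\tau$, and each have probability $\kappa$. A proposal in $G$ is always accepted. Given $G_z$, the points of $\xi$ are independent and uniform in their cubes. Put $p=\Pp(G)=2^q\kappa$, so that $c\le p\le1/2$.

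\medskip
\noindent\textbf{Algorithm} $\textsc{Trial}(\theta,t,f)$.
\begin{enumerate}
\item Draw $X\sim\mu_{\theta,\Lambda}$. Let $\tau$ be the part of $X$ outside the blocks.
\item Independently draw $M\in\{0,\dots,K\}$ with probabilities
\[
\frac1W\binom KMp^M(1-p)^{K-M}(h_M^*)^q,
\]
where $W$ is the normalizing constant. Choose a uniformly random set $I$ of $M$ blocks.
\item On each block outside $I$, run the block sampler with its first proposal conditioned to lie outside $G$. Let $\zeta$ be the union of $\tau$ and these outputs.
\item Put $y=t-T'(\zeta)-Mo'$. Continue with probability
\[
f\big(T''(\zeta)+Mo''\big)\prod_{j}\frac{h_M(y_j)}{h_M^*},
\]
and otherwise report failure.
\item Independently for each of the $q$ coordinates $j$, choose a uniformly random subset $I_j\subseteq I$ of size $y_j$. For $B\in I$ let $z(B)=(\one\{B\in I_j\})_j$, and put an independent uniform point in each cube of the list for $z(B)$ in $B$. Output these points together with $\zeta$.
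\end{enumerate}

\begin{lemma}\label{lem:time}
Apart from drawing $X$, a trial takes expected time at most $Cn$.
\end{lemma}

\begin{proof}
Store points by cell. The binomial weights are computed by their one-step recurrences in time $O(K)$. The random subsets are drawn by shuffling, also in time $O(K)$.

Since $p\le1/2$, the conditioned first proposal takes at most two draws on average. Every later proposal is empty, and hence accepted, with probability $e^{-\lambda w^d}\ge c$. Given $\tau$, the expected cost of a proposal is $O(1+k)$, where $k$ is the number of points of $\tau$ within distance $1$ of the block. By~\eqref{eq:corr}, step~3 takes expected time $O(n)$.

Computing $T(\zeta)$ costs $O(\sum_\sigma(1+|\zeta\cap\sigma|^2))$, where $\sigma$ runs over the cells meeting $\Lambda$. The conditional law of each output of step~3 is at most $(1-p)^{-1}\le2$ times a Gibbs law. By~\eqref{eq:corr}, each term of the sum has bounded expectation.
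\end{proof}

\section{Proof of correctness}\label{sec:correct}

We compare a trial with the following \emph{reference experiment}. Draw $\tau$ as in step~1, and run the unmodified block sampler independently on every block. Call the resulting configuration $X'$. Distinct blocks do not interact, so the Markov property gives $X'\sim\mu_{\theta,\Lambda}$.

In this experiment, let $I$ be the set of blocks whose first proposal lies in $G$, and let $M=|I|$. Let $\zeta$ be the part of $X'$ outside these blocks. For $B\in I$, let $z(B)$ be the index $z$ for which the first proposal lies in $G_z$, and put $Y=\sum_{B\in I}z(B)$. The properties of the events $G_z$ give three facts.
\begin{enumerate}
\item[(R1)] The set $I$ is independent of $\tau$ and contains each block independently with probability $p$.
\item[(R2)] Given $\tau$ and $I$, the configuration $\zeta$ is distributed as in step~3.
\item[(R3)] Given $\zeta$ and $I$, the vectors $z(B)$ are independent and uniform on $\{0,1\}^q$. In particular, the coordinates of $Y$ are independent $\Bin(M,1/2)$ variables. Given also the vectors $z(B)$, the remaining points are independent and uniform in their cubes.
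\end{enumerate}
The points in a block of $I$ are at distance at least $1$ from all points outside that block. Therefore
\begin{equation}\label{eq:add}
T(X')=T(\zeta)+Mo+(Y,0).
\end{equation}

\begin{theorem}\label{thm:exact}
For every $\theta$ and every measurable set $A$ of configurations,
\[
\Pp(\text{the trial succeeds with output in }A)
=\frac1W\,\E_\theta\big[\one_A\,\one\{T'=t\}\,f(T'')\big].
\]
Thus the output of a successful trial has the law proportional to~\eqref{eq:target}. Moreover, $W\le Cn^{-q/2}$.
\end{theorem}

\begin{proof}
By (R1) and (R2), the law of $(I,\zeta)$ in the trial has density $(h_M^*)^q/W$ with respect to its law in the reference experiment. By (R3),
\[
\prod_jh_M(y_j)=\Pp_{\rm ref}(Y=y\mid I,\zeta),
\]
and step~5 samples $X'$ from its conditional law given $I$, $\zeta$ and $Y=y$. By~\eqref{eq:add}, $T''(X')=T''(\zeta)+Mo''$. The probability in the theorem is therefore
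\[
\E_{\rm ref}\Big[\frac{(h_M^*)^q}{W}\cdot
\frac{f(T''(X'))\,\Pp_{\rm ref}(Y=y\mid I,\zeta)}{(h_M^*)^q}\cdot
\Pp_{\rm ref}(X'\in A\mid I,\zeta,Y=y)\Big].
\]
The powers of $h_M^*$ cancel. By~\eqref{eq:add} again, $Y=y$ holds exactly when $T'(X')=t$. This proves the identity.

We have $W=\E_{\rm ref}(h_M^*)^q$ and $h_M^*\le\min\{1,M^{-1/2}\}$. Chernoff's inequality gives
\[
W\le e^{-pK/8}+(pK/2)^{-q/2}\le Cn^{-q/2}.\qedhere
\]
\end{proof}

Our samplers repeat independent \emph{rounds} until one succeeds. A round chooses a random parameter $\hat\theta$ and then runs one trial at $\hat\theta$ with fresh randomness. In each application, the normalized law~\eqref{eq:target} is the same for all parameters. By Theorem~\ref{thm:exact}, the final output has exactly that law, however $\hat\theta$ is chosen. By Wald's identity, the expected total time is the expected time of a round divided by its success probability.

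\section{Strong spatial mixing and the success probability of a trial}\label{sec:success}

\subsection{From fluctuations to success}

This subsection makes no mixing assumption.

\begin{lemma}\label{lem:lower}
For $u=(u',u'')\in\R^{m+1}$ we have $\Var_\theta(u\cdot T)\ge cn|u'|^2$.
\end{lemma}

\begin{proof}
By~\eqref{eq:add} and (R3), the conditional variance of $u\cdot T(X')$ given $(I,\zeta)$ is $M|u'|^2/4$. Its expectation is $pK|u'|^2/4$.
\end{proof}

\begin{lemma}\label{lem:success}
Fix $\Gamma,R>0$ and put $R_1=2\sqrt{(m+1)\Gamma}$. Suppose that $L\ge L_0$, that
\[
\Cov_\theta(T)\preceq\Gamma n\,\mathrm{Id},\qquad |t-\E_\theta T'|\le R\sqrt n,
\]
and that $f\ge f_0$ on the ball of radius $R_1\sqrt n$ around $\E_\theta T''$. Then the trial succeeds with probability at least $cf_0$.
\end{lemma}

\begin{proof}
In the reference experiment let $V=(V',V'')=\E[T(X')\mid I,\zeta]$. By~\eqref{eq:add},
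\[
V''=T''(X')\qquad\text{and}\qquad y_j-M/2=t_j-V'_j .
\]
Jensen's inequality gives $\E|V-\E_\theta T|^2\le(m+1)\Gamma n$. By the inequalities of Chebyshev and Chernoff, the event
\[
|V-\E_\theta T|\le R_1\sqrt n,\qquad M\ge pK/2
\]
has probability at least $1/2$ for large $L$. This event is determined by $(I,\zeta)$.

On this event, $f(T''(X'))\ge f_0$ and $|y_j-M/2|\le(R+R_1)\sqrt n\le C\sqrt M$. The de Moivre--Laplace local limit theorem then gives $h_M(y_j)\ge cn^{-1/2}$ for large $L$. Hence
\[
\E_\theta\big[\one\{T'=t\}f(T'')\big]\ge cf_0n^{-q/2}.
\]
The claim follows from Theorem~\ref{thm:exact}.
\end{proof}

\subsection{From strong spatial mixing to fluctuations}

For a region $\Delta$, define its share of $T$ by
\[
T_\Delta(\eta)=\sum_{x\in\eta\cap\Delta}\Big(1,\ \tfrac12\sum_{y\in\eta\setminus\{x\}}\psi_1(x-y),\ \dots,\ \tfrac12\sum_{y\in\eta\setminus\{x\}}\psi_m(x-y)\Big).
\]
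This is additive in $\Delta$, and $T_\Lambda=T$ for configurations in $\Lambda$.

\begin{lemma}\label{lem:var}
Suppose that $\phi_\theta$ has $(a,b)$-strong spatial mixing up to $\lambda$. Let $\bl,\bl'\le\lambda$ be activity functions, and let $\Delta$ be a cube of side $s\ge1$. For the Gibbs laws with potential $\phi_\theta$,
\begin{gather*}
|\E_\bl T_\Delta|\le Cs^d,\qquad
\E_\bl|T_\Delta-\E_\bl T_\Delta|^2\le Cs^d,\\
|\E_\bl T_\Delta-\E_{\bl'}T_\Delta|\le Cs^d\,e^{-\frac b2\dist(\Delta,\supp(\bl-\bl'))}.
\end{gather*}
\end{lemma}

\begin{proof}
Split $\Delta$ into its $O(s^d)$ intersections with cells. For such a piece $\sigma$, let $\sigma^+$ be the set of points within distance $1$ of $\sigma$. Then $T_\sigma$ is a function of $X\cap\sigma^+$.

We first show that $\E|T_\sigma|^2\le C$ for every activity function bounded by $\lambda$. Expanding the square gives sums over at most four distinct points of $X\cap\sigma^+$, and we apply~\eqref{eq:corr} to each sum. In the resulting integrands, each pair carrying a factor $\psi_j$ or $\psi_j^2$ also carries its own factor $e^{-\beta_j\psi_j}$. These products are bounded, because $\beta_j$ is bounded below on $\Theta'$. This proves the moment bound and hence the first inequality.

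Couple $X\cap\sigma^+$ optimally under the two laws. Cauchy--Schwarz and strong spatial mixing give
\begin{equation}\label{eq:infl}
|\E_\bl T_\sigma-\E_{\bl'}T_\sigma|
\le C\,|\mu_\bl-\mu_{\bl'}|_{\sigma^+}^{1/2}
\le Ce^{-\frac b2\dist(\sigma,\supp(\bl-\bl'))}.
\end{equation}
Summing over $\sigma$ proves the third inequality.

Let $\sigma_1,\sigma_2$ be pieces at distance more than $2$. Conditioning on $X\cap\sigma_2^+$ determines $T_{\sigma_2}$. It changes the activity function of the remaining points only within distance $2$ of $\sigma_2$. By~\eqref{eq:infl}, every entry of $\Cov(T_{\sigma_1},T_{\sigma_2})$ is at most $Ce^{-b\dist(\sigma_1,\sigma_2)/2}$ in absolute value. For closer pieces, the same estimate follows from the moment bound. Summing over pairs proves the second inequality.
\end{proof}

\section{Finding the parameters in linear time}\label{sec:cal}

Let $\Theta_0\subseteq\Theta'$ be a closed Euclidean ball. Consider
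\[
F(\theta)=\tfrac1n\log Z_\Lambda(\theta)+\Psi(\theta),
\]
where $\Psi$ is smooth and $\nabla\Psi$ can be evaluated in constant time. The term $\Psi$ will account for kinetic energy in the microcanonical ensemble, and is zero otherwise.

\begin{proposition}\label{prop:cal}
Fix $a,b,\alpha,\Gamma>0$ and let $L\ge L_0$. Suppose that for every $\theta\in\Theta_0$, the potential $\phi_\theta$ has $(a,b)$-strong spatial mixing up to $\lambda$ and
\[
\alpha\,\mathrm{Id}\preceq\nabla^2F(\theta)\preceq\Gamma\,\mathrm{Id}.
\]
Given $g\in\R^{m+1}$, we can compute a random $\hat\theta\in\Theta_0$ in expected time $Cn$ with the following property. If $\nabla F(\theta^*)=g$ for some $\theta^*\in\Theta_0$, then
\[
\Pp\big(|\nabla F(\hat\theta)-g|\le Cn^{-1/2}\big)\ge\tfrac12 .
\]
\end{proposition}

\begin{proof}
\emph{An estimator for the gradient.}
Let $k=\lceil L^{d/(d+1)}\rceil$, $s=L/k$ and $J=k^d$. For large $L$ we have $k\ge3$ and
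\[
s\ge\tfrac12L^{1/(d+1)}\ge1,\qquad s^d\le k,\qquad Js^d=n,\qquad J^2\ge n .
\]
Partition $\Lambda$ into tiles $\Delta_i$ of side $s$, indexed by $i\in\{1,\dots,k\}^d$. Let $i'$ be the index in $\{2,\dots,k-1\}^d$ nearest to $i$. Let $Q_i\subseteq\Lambda$ be the cube of side $3s$ concentric with $\Delta_{i'}$. Then $\Delta_i\subset Q_i$ and $\dist(\Delta_i,\Lambda\setminus Q_i)\ge s$.

Given $\theta$, choose $i$ uniformly, draw $X\sim\mu_{\theta,Q_i}$ by Proposition~\ref{prop:gc}, and set
\[
\hat g=s^{-d}T_{\Delta_i}(X)+\nabla\Psi(\theta).
\]
This takes expected time $O(s^d)$. Since $\sum_iT_{\Delta_i}=T$, the third inequality of Lemma~\ref{lem:var} gives
\begin{equation}\label{eq:bias}
|\E\hat g-\nabla F(\theta)|\le Ce^{-bs/2}\le Cn^{-1/2}.
\end{equation}
By the other two inequalities, the variance of $\hat g$ given $i$ is at most $Cs^{-d}$, and its conditional means differ by at most $C$. By translation invariance these means coincide for all $i\in\{2,\dots,k-1\}^d$. The remaining indices have probability at most $2d/k\le2ds^{-d}$. Hence
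\begin{equation}\label{eq:noise}
\E|\hat g-\E\hat g|^2\le Cs^{-d}.
\end{equation}

\emph{The iteration.}
Let $\theta_0$ be the center of $\Theta_0$, let $\Pi$ be the nearest-point projection onto $\Theta_0$, and put $j_0=\lceil8\Gamma^2/\alpha^2\rceil$. For $0\le j<J$, draw a fresh estimate $\hat g_j$ at $\theta_j$ and set
\[
\theta_{j+1}=\Pi\big(\theta_j-\gamma_j(\hat g_j-g)\big),\qquad
\gamma_j=\frac2{\alpha(j+j_0)} .
\]
Output $\hat\theta=\theta_J$. The expected time is $O(Js^d)=O(n)$.

Suppose that $\nabla F(\theta^*)=g$, and put $e_j=\E|\theta_j-\theta^*|^2$. The Hessian bounds give, on $\Theta_0$,
\[
\langle\theta-\theta^*,\nabla F(\theta)-g\rangle\ge\alpha|\theta-\theta^*|^2,\qquad
|\nabla F(\theta)-g|\le\Gamma|\theta-\theta^*| .
\]
The projection does not increase the distance to $\theta^*$. Expand the square and use~\eqref{eq:bias} and~\eqref{eq:noise}. Bound the cross term containing the bias by $2xy\le\frac\alpha2x^2+\frac2\alpha y^2$. Since $2\gamma_j\Gamma^2\le\alpha/2$, we obtain
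\begin{align*}
e_{j+1}&\le\big(1-\tfrac32\alpha\gamma_j+2\gamma_j^2\Gamma^2\big)e_j+\frac{C\gamma_j}n+\frac{C\gamma_j^2}{s^d}\\
&\le(1-\alpha\gamma_j)e_j+\frac{C\gamma_j}n+\frac{C\gamma_j^2}{s^d}.
\end{align*}
With $u=j+j_0$, multiplication by $u(u-1)$ gives
\[
u(u-1)e_{j+1}\le(u-1)(u-2)e_j+Cu/n+Cs^{-d}.
\]
This inequality telescopes, so
\[
e_J\le C\Big(\frac1{J^2}+\frac1n+\frac1{Js^d}\Big)\le\frac Cn .
\]
Thus $\E|\nabla F(\hat\theta)-g|^2\le C/n$, and Markov's inequality finishes the proof.
\end{proof}

\section{The canonical ensemble}\label{sec:can}

In this section $m=0$, $\phi_0=\phi$, $t=N$, $f=1$ and $\Psi=0$, and we use the particle switch. The normalized law~\eqref{eq:target} is $\nu_{N,\Lambda}$ at every activity.

\begin{proof}[Proof of Theorem~\ref{thm:can}]
Let $v_d$ be the volume of the unit ball, and put $\rho_0=\lambda/(1+\lambda v_d)$.

\emph{Case 1: $N\ge\rho_0n$ and $L\ge L_0$.}
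Take $\Theta'=\Theta_0=[\log\rho_0,\log\lambda]$. Strong spatial mixing holds on this interval with the constants $a,b$. Lemmas~\ref{lem:lower} and~\ref{lem:var} give constants with $0<\alpha\le F''\le\Gamma$ there. By~\eqref{eq:density}, the mean at activity $\rho_0$ is at most $N$. The mean at activity $\lambda$ is at least $N$ by assumption. So $F'(\theta^*)=N/n$ for some $\theta^*\in\Theta_0$.

A round computes $\hat\theta$ by Proposition~\ref{prop:cal} with $g=N/n$, and then runs a trial. By Propositions~\ref{prop:gc} and~\ref{prop:cal} and Lemma~\ref{lem:time}, it takes expected time $O(n)$. With probability at least $1/2$ we have $\big|\E_{\hat\theta}|X|-N\big|\le C\sqrt n$. By Lemma~\ref{lem:success}, the round succeeds with probability at least $c$. The expected total time is $O(n)=O(N)$.

\emph{Case 2: $N\ge\rho_0n$ and $L<L_0$.}
Here $N\le\lambda n=O(1)$. Draw $N$ uniform points and accept them with probability $e^{-H_\phi}$, repeating until acceptance. Let $p_k$ be the acceptance probability for $k$ points. It is nonincreasing in $k$, and $\mu_{\lambda,\Lambda}(|X|=k)\le(\lambda n)^kp_k/k!$. Therefore
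\[
N\le\E|X|\le N-1+p_N\sum_{k\ge N}k\frac{(\lambda n)^k}{k!}\le N-1+p_N\lambda ne^{\lambda n}.
\]
So $p_N\ge c$, and the expected time is $O(1)$.

\emph{Case 3: $N<\rho_0n$.}
Let $u=(\rho_0n/N)^{1/d}>1$. It suffices to sample $N$ points for the potential $\phi^u(x)=\phi(ux)$ on the cube $u^{-1}\Lambda$, and to dilate them by $u$. The new potential has range at most $1$, and the new cube has volume $N/\rho_0$. By~\eqref{eq:density}, its mean number of points at activity $\lambda$ is at least $N$.

Cases~1 and~2 apply to the rescaled problem once we check that $\phi^u$ has strong spatial mixing up to $\lambda$, with constants independent of $u$. Under dilation, activity functions bounded by $\lambda$ become bounded by $\lambda u^{-d}\le\lambda$. With $\ell=\dist(\Delta,\supp(\bl-\bl'))$, the hypothesis and~\eqref{eq:void} therefore give, for $\phi^u$,
\[
|\mu_\bl-\mu_{\bl'}|_\Delta\le|\Delta|\min\{au^de^{-bu\ell},\lambda\}.
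\]
Use the first bound for $\ell\ge1$ and the second for $\ell<1$. The right-hand side is at most $a'|\Delta|e^{-b\ell/2}$, where $a'=\max\{a\sup_{u\ge1}u^de^{-bu/2},\ \lambda e^{b/2}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
By~\cite[Theorem~1.7]{GJMPPS}, hard spheres have strong spatial mixing up to every $\lambda<\lambda_{\rm spec}$. By~\cite[Table~1]{GJMPPS}, $C_\phi\lambda_{\rm spec}>7.5$ for $d=2$ and $C_\phi\lambda_{\rm spec}>11.5$ for $d=3$. One sphere has volume $2^{-d}C_\phi$. By~\eqref{eq:density}, Theorem~\ref{thm:can} therefore covers packing fractions up to
\[
\frac14\cdot\frac{7.5}{8.5}>0.22\qquad\text{and}\qquad\frac18\cdot\frac{11.5}{12.5}=0.115,
\]
respectively.

For large $d$, normalize the spheres to have unit volume. Then $\lambda_{\rm spec}=(e/8+o(1))^{d/2}>3^{-d/2}$ by~\cite[Proposition~1.2]{GJMPPS}. At activity $3^{-d/2}$, the expected number of centers per unit volume in any bounded region of positive volume is at least $(1+o_d(1))\log(2/\sqrt3)\,d\,2^{-d}$, by~\cite[Theorem~2]{JJP}. Apply Theorem~\ref{thm:can} at this activity.
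\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $\Theta'=\Theta_0=[\log\lambda_-,\log\lambda_+]$. By Lemma~\ref{lem:lower} and the hypothesis, $0<\alpha\le F''\le\Gamma$ on $\Theta_0$. Also $F'(\theta^*)=N/n$ for some $\theta^*\in\Theta_0$. With fresh samples $X_j\sim\mu_{\theta_j,\Lambda}$, iterate
\[
\theta_{j+1}=\Pi\Big(\theta_j-\frac\alpha{\Gamma^2}\cdot\frac{|X_j|-N}n\Big).
\]
Expanding the square shows that $e_j=\E|\theta_j-\theta^*|^2$ satisfies $e_{j+1}\le(1-\alpha^2/\Gamma^2)e_j+C/n$. Hence $e_j\le C/n$ after $O(\log n)$ steps. By Markov's inequality and Lemma~\ref{lem:success}, a trial at the resulting parameter succeeds with probability at least $c$. The expected number of rounds is therefore bounded.
\end{proof}

\section{Pair statistics and the microcanonical ensemble}\label{sec:gen}

The two remaining theorems use the same way of choosing $\hat\theta$. Let $\Theta\subset\mathcal S$ be compact. By Lemma~\ref{lem:open} there is $\varepsilon>0$ such that the closed $2\varepsilon$-neighborhood $\Theta'$ of $\Theta$ lies in $\mathcal S$, and strong spatial mixing holds on $\Theta'$ with common constants. Fix a finite $\varepsilon$-net of $\Theta$. Given $g$, a round picks a uniformly random point of the net, and applies Proposition~\ref{prop:cal} to the ball of radius $2\varepsilon$ around it.

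\begin{lemma}\label{lem:net}
Suppose that $L\ge L_0$ and $\alpha\,\mathrm{Id}\preceq\nabla^2F\preceq\Gamma\,\mathrm{Id}$ on $\Theta'$. If $|\nabla F(\theta)-g|<\alpha\varepsilon$ for some $\theta\in\Theta$, then $|\nabla F(\hat\theta)-g|\le Cn^{-1/2}$ with probability at least $c$.
\end{lemma}

\begin{proof}
On the sphere $|\vartheta-\theta|=\varepsilon$ we have
\[
\langle\nabla F(\vartheta)-g,\vartheta-\theta\rangle\ge\alpha\varepsilon^2-\varepsilon|\nabla F(\theta)-g|>0 .
\]
So $F(\vartheta)-g\cdot\vartheta$ attains its minimum over the enclosed ball at an interior point $\theta^*$, where $\nabla F(\theta^*)=g$. This point is within $2\varepsilon$ of a point of the net. That net point is chosen with constant probability, and then Proposition~\ref{prop:cal} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
Use the pair switch, with $q=m+1$, $f=1$, $\Psi=0$ and $g=t/n$. The conditional law given $T=t$ does not depend on the parameter, so the output is exact. Lemmas~\ref{lem:lower} and~\ref{lem:var} provide the Hessian bounds on $\Theta'$. Take $\delta=\alpha\varepsilon/2$. By Lemmas~\ref{lem:net} and~\ref{lem:success}, a round succeeds with probability at least $c$. In particular, the event $T=t$ has positive probability. A round takes expected time $O(n)$.
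\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
The measures $\mu_{\theta,\Lambda}$ are mutually absolutely continuous. So almost surely the observed value of $T$ has positive probability under all of them. By Theorem~\ref{thm:exact}, a round then has positive success probability, and the output has the conditional law of $X$ given $T(X)$. By Lemma~\ref{lem:var} and Chebyshev's inequality, $|T(X)-\E_\theta T|\le\delta n$ with probability $1-O(1/n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:micro}]
Use the particle switch, so that $T'=|\eta|$, $t=N$, and $T''=H_\phi(\eta)$ almost surely. Let $D=dN/2-1$. By~\eqref{eq:density}, for all sufficiently small $\delta$ and large $L$, both $N$ and $D$ lie between $cn$ and $Cn$. These constants do not depend on $\delta$.

\emph{Exactness.}
In a trial at inverse temperature $\beta$, use
\[
f_\beta(H)=\big(ue^{1-u}\big)^D,\qquad u=\frac{\beta(\mathcal E-H)_+}D .
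\]
Then $0\le f_\beta\le1$. As a function of $H$, the product $f_\beta(H)e^{-\beta H}$ is proportional to $(\mathcal E-H)_+^D$. So for every parameter, the normalized law~\eqref{eq:target} is the microcanonical law of the unordered positions. After a successful trial, order the points uniformly at random. Then draw the velocities by rescaling a standard Gaussian vector to the required length. This takes expected time $O(N)$.

\emph{Choice of parameters.}
Let $\Psi(\theta)=-(D/n)\log\beta$ and $g=(N,\mathcal E)/n$. The second coordinate of $\theta$ is $-\beta$, so
\[
n\nabla F(\theta)=\Big(\E_\theta|X|,\ \E_\theta H_\phi+\frac D\beta\Big),\qquad
n\nabla^2F(\theta)=\Cov_\theta(T)+\begin{pmatrix}0&0\\0&D/\beta^2\end{pmatrix}.
\]
By Lemma~\ref{lem:lower}, $\Cov_\theta(T)\succeq\operatorname{diag}(cn,0)$. Together with Lemma~\ref{lem:var} and $cn\le D\le Cn$, this gives Hessian bounds $\alpha,\Gamma$ on $\Theta'$.

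Decrease $\delta$ so that $\delta\le\alpha\varepsilon/4$. For the parameter $\theta$ in the hypothesis and large $L$,
\[
|\nabla F(\theta)-g|\le2\delta+\frac1{\beta n}<\alpha\varepsilon .
\]
By Lemma~\ref{lem:net}, with probability at least $c$ the round produces $\hat\theta$ with
\[
\big|N-\E_{\hat\theta}|X|\big|\le C\sqrt n,\qquad
\big|\mathcal E-\E_{\hat\theta}H_\phi-D/\hat\beta\big|\le C\sqrt n .
\]

\emph{Success probability.}
Fix such a $\hat\theta$, and suppose that $|H-\E_{\hat\theta}H_\phi|\le R_1\sqrt n$. Then $|u-1|\le Cn^{-1/2}$. For $u\ge1/2$ we have $\log u+1-u\ge-(u-1)^2$. Hence, for large $L$,
\[
f_{\hat\beta}(H)\ge e^{-D(u-1)^2}\ge c .
\]
By Lemma~\ref{lem:success}, a round succeeds with probability at least $c$. In particular, the ensemble is well defined. A round takes expected time $O(n)=O(N)$.
\end{proof}

\appendix

\section{The grand canonical sampler runs in linear time}\label{app:gc}

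We use the following facts about the sampler for general potentials, from Sections~4, 5 and~8 of the full version of~\cite{AGPP}. Let $\mathcal V\subset\Z^d$ index the cells meeting $\Lambda$, and let $\Lambda_v$ be the part of cell $v$ in $\Lambda$. For an update radius $\ell\ge2$, the algorithm maintains a configuration $X_k$ and a set $\mathcal U_k\subseteq\mathcal V$, starting from $X_0=\emptyset$ and $\mathcal U_0=\mathcal V$. While $\mathcal U_k\ne\emptyset$, it picks $u_k\in\mathcal U_k$ and attempts an update.
\begin{enumerate}
\item Given the past and $u_k$, the update fails with probability at most $\epsilon_\ell=a'e^{-b'\ell}$.
\item On success, $u_k$ is removed from $\mathcal U_k$. The configuration is redrawn from its conditional Gibbs law on a set of cells $v$ with $\|v-u_k\|_\infty\le\ell$.
\item On failure, the configuration is unchanged. Some cells $v$ with $\|v-u_k\|_\infty\le\ell+1$ are added to $\mathcal U_k$.
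\item The conditional expected time of the iteration is at most $C_\ell\big(1+\sum_{\|v-u_k\|_\infty\le\ell+1}|X_k\cap\Lambda_v|\big)$.
\item At the first time $k^*$ with $\mathcal U_{k^*}=\emptyset$, the configuration has law $\mu_{\lambda,\Lambda}$.
\end{enumerate}
The explicit bounds given there show that $a'$ and $b'>0$ can be chosen to depend only on $d,a,b,\lambda_+$, and $C_\ell$ only on these and $\ell$.

\begin{proof}[Proof of Proposition~\ref{prop:gc}]
Fix $\ell$ with $\epsilon_\ell\big(1+e(2\ell+3)^d\big)\le1/2$. Then $|\mathcal U_k|$ has drift at most $-1/2$ before time $k^*$, so $\E k^*\le2|\mathcal V|$. Define
\[
\omega_k(u)=\sum_{v\in\mathcal V}\big(1+|X_k\cap\Lambda_v|\big)e^{-\|u-v\|_\infty/(\ell+1)},
\qquad
\Phi_k=\sum_{u\in\mathcal U_k}\omega_k(u).
\]
Then $\Phi_0\le C|\mathcal V|$, and iteration $k$ has conditional expected cost at most $C\omega_k(u_k)$.

A success removes the term $\omega_k(u_k)$ from $\Phi_k$. Each new point adds at most $C$ to $\Phi_k$, and the expected number of new points is at most $\lambda(2\ell+1)^d$. A failure adds at most $(2\ell+3)^d$ terms, each at most $e\,\omega_k(u_k)$. By the choice of $\ell$,
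\[
\E[\Phi_{k+1}-\Phi_k\mid\text{past},u_k]\le-\tfrac12\omega_k(u_k)+C\qquad\text{on }\{k<k^*\}.
\]
Sum this up to a finite horizon, use $\Phi_k\ge0$, and let the horizon tend to infinity. We obtain
\[
\E\sum_{k<k^*}\omega_k(u_k)\le2\Phi_0+2C\,\E k^*=O(|\mathcal V|)=O(n).\qedhere
\]
\end{proof}

\section{Stability of strong spatial mixing}\label{app:open}

\begin{proof}[Proof of Lemma~\ref{lem:open}]
For a cell $\sigma$ and an integer $R\ge0$, let $\sigma^{(R)}$ be the cube of $(2R+1)^d$ cells centered at $\sigma$. For the potential $\phi_\theta$, define
\[
\epsilon_\theta(R)=\sup\big\{|\mu_\bl-\mu_{\bl'}|_\sigma:\ \bl,\bl'\le\lambda,\ \bl=\bl'\text{ on }\sigma^{(R)}\big\}.
\]
This is nonincreasing in $R$ and does not depend on $\sigma$.

We use two standard facts about total variation. First, applying a Markov kernel multiplies the distance between two laws by at most the largest distance between two values of the kernel. Second, if disjoint regions are revealed one at a time, the distance on their union is at most the sum of the worst conditional distances on the individual regions. Conditioning two Gibbs laws on the same revealed points multiplies both activity functions by the same factor in $[0,1]$. So it preserves both the bound $\lambda$ and any agreement between them.

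\emph{Step 1: a recursion.}
Suppose that $\bl=\bl'$ on $\sigma^{(R+2+R')}$. Let $S=\sigma^{(R+2)}\setminus\sigma^{(R+1)}$. Revealing $S$ cell by cell gives
\[
|\mu_\bl-\mu_{\bl'}|_S\le(2R+5)^d\epsilon_\theta(R').
\]
Given $X\cap S=\xi$, under either law the configuration in $\sigma^{(R+1)}$ is Gibbs with activity function $\bl_\xi\one_{\sigma^{(R+1)}}$. As $\xi$ varies, these functions agree on $\sigma^{(R)}$. Hence
\begin{equation}\label{eq:rec}
\epsilon_\theta(R+2+R')\le(2R+5)^d\,\epsilon_\theta(R)\,\epsilon_\theta(R').
\end{equation}

\emph{Step 2: continuity.}
Conditioning on the points outside $\sigma^{(R+1)}$ does not change the activity on $\sigma^{(R)}$. So the supremum defining $\epsilon_\theta(R)$ may be restricted to activity functions $\lambda\chi$ with $0\le\chi\le\one_{\sigma^{(R+1)}}$. The corresponding unnormalized density is
\[
\lambda^{|\eta|}e^{-H_{\phi_\theta}(\eta)}\prod_{x\in\eta}\chi(x).
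\]
By dominated convergence it is continuous in $\theta$ in $L^1(d\eta)$, uniformly in $\chi$. Its integral is at least $1$. Thus $\epsilon_\theta(R)$ is continuous in $\theta$.

If $\theta\in\mathcal S$, then $\epsilon_\theta(R)\le ae^{-bR}$. We can therefore fix $R$ with $(2R+5)^d\epsilon_\theta(R)<1/2$. This inequality persists on a neighborhood of $\theta$. On that neighborhood, \eqref{eq:rec} gives $\epsilon_{\theta'}(k(R+2))\le2^{-k}$ for all $k\ge0$.

\emph{Step 3: the volume factor.}
Work at a parameter $\theta'$ in this neighborhood, and let $\lambda$ be its activity. Let $\Delta$ be a subset of a cell $\sigma$. By~\eqref{eq:void} we always have $|\mu_\bl-\mu_{\bl'}|_\Delta\le\lambda|\Delta|$.

Suppose that $\bl=\bl'$ on $\sigma^{(k+1)}$. Under both laws, $X\cap\Delta$ is obtained from $X\cap(\sigma^{(1)}\setminus\Delta)$ by the same kernel. Every value of this kernel gives mass at least $1-\lambda|\Delta|$ to the empty set. Hence
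\[
|\mu_\bl-\mu_{\bl'}|_\Delta\le\lambda|\Delta|\,3^d\epsilon_{\theta'}(k).
\]
The required agreement holds when $\dist(\Delta,\supp(\bl-\bl'))>(k+2)\sqrt d$. Together with Step~2, these two bounds give the strong spatial mixing inequality for subsets of cells, with constants uniform near $\theta$. For general $\Delta$, reveal its intersections with cells one at a time and add the bounds.

Thus every point of $\mathcal S$ has a neighborhood on which strong spatial mixing holds with common constants. The statement for compact sets follows by taking a finite subcover.
\end{proof}

\end{document}
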